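# A critical reaching exponent for the worst-case settling time of a class of fixed-time sliding mode controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The settling time of a fixed-time sliding mode controller is normally estimated by adding a reaching time to a sliding time. This paper determines how far that estimate can be improved for the second-order controller of Aldana-López et al. [1], under bounded matched perturbations. There are four results. First, whatever the reaching time, the least upper bound of the settling time lies between the sliding time and an absolute multiple of it, and both bounds are sharp. Second, it equals the sliding time for some positive reaching time if and only if the reaching law grows with exponent at least $4/3$. We give an explicit tuning in that case and the exact order of the excess otherwise. Third, we extend this classification to two-power sliding curves with locally bounded equivalent control and to position gains that are multiples, at least one, of that control, apart from one boundary value of the multiplier. Fourth, for integrator chains of any order whose fixed-time sliding dynamics satisfy regularity and growth conditions, we construct an autonomous controller whose reaching phase adds nothing to the least upper bound.

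## 1. Introduction

A controller that must meet a deadline is tuned from a bound on its settling time, so a conservative bound leads to unnecessarily large gains. For the scalar fixed-time systems of Polyakov [2], Aldana-López et al. [1] removed this conservatism by computing the least upper bound. They also studied the perturbed double integrator
$$\dot x_1=x_2,\qquad \dot x_2=u+\Delta(t),\qquad |\Delta(t)|\le\delta, \tag{1}$$
for which they gave only an upper estimate.

Write $\lfloor x\rceil^s=|x|^s\operatorname{sign}x$. Their controller, which builds on one from [2], belongs to the class
$$u=-\Big[\varphi(|\sigma|)+\frac\kappa2\,g'(x_1)+\zeta\Big]\operatorname{sign}\sigma,\qquad \sigma=x_2+\big\lfloor\lfloor x_2\rceil^2+2g(x_1)\big\rceil^{1/2}, \tag{2}$$
where $g=\lfloor f\rceil^2$ and
$$f(x)=(a|x|^{p_1}+b|x|^{q_1})^{k_1}\operatorname{sign}x,\qquad \varphi(s)=\frac{\gamma_2}{T_{c_2}}(\alpha_2s^p+\beta_2s^q)^k. \tag{3}$$
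The parameters in (3) are positive, and $\gamma_2$ is chosen so that $\int_0^\infty ds/\varphi(s)=T_{c_2}$. We call $T_{c_2}$ the *reaching time*. Throughout, we assume
$$\tfrac12\le k_1p_1<1<m:=k_1q_1,\qquad kp<1<r:=kq,\qquad \kappa\ge1,\qquad \zeta\ge\delta\ge0. \tag{4}$$

On $\sigma=0$ the motion obeys $\dot x_1=-f(x_1)$. The least upper bound of its settling time is the *sliding time* $T_s=\int_0^\infty dx/f(x)$. The acceleration needed for sliding, or equivalent control, has magnitude $g'/2$. The condition $k_1p_1\ge1/2$ makes it locally bounded, and $\kappa\ge1$ ensures that the controller can supply it.

The controller of [1, Theorem 4] is the case
$$\kappa=2,\qquad g(x)=\frac{\gamma_1^2}{2T_{c_1}^2}(\alpha_1x+\beta_1x^3),\qquad \gamma_1=\int_0^\infty\frac{dx}{\sqrt{\alpha_1x+\beta_1x^3}}, \tag{5}$$
for which $m=3/2$. Let $T_f$ be the least upper bound of the closed-loop settling time over all initial states and perturbations. The argument of [1] gives
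$$T_f\le T_s+T_{c_2}. \tag{6}$$

Estimating the phases separately is standard, also for other sliding surfaces and higher orders [4, 5]. The Lyapunov criteria of [1, 6] identify the least upper bound when a differential *equality* holds, which is not the case here. Gómez-Gutiérrez [7] notes the conservatism of estimates for autonomous higher-order controllers and makes the slack arbitrarily small by introducing time-varying gains. Exact settling times have been obtained with singular time-varying gains [8], with gains depending on the initial state [9], and recently with a dynamic controller that switches at a preset time [10]. These designs control the arrival time of individual trajectories, but they are not feedbacks of the current state alone. To our knowledge, $T_f$ has not been determined for the controllers (2).

The contributions of this paper are as follows.

1. For (5), we prove $\sqrt2\,T_{c_1}\le T_f\le C_0T_{c_1}$ for every $T_{c_2}$, with a best possible absolute constant $C_0<2$.

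2. For (5), the term $T_{c_2}$ can be deleted from (6) when $kq\ge4/3$ and $T_{c_2}$ is below an explicit positive value. The bound then becomes an equality. When $kq<4/3$ this is impossible for every $T_{c_2}$, and $T_f-T_s$ has exact order $\min\{1,T_{c_2}^{1/(4-3kq)}\}$.

3. For the class (2)–(4), the critical exponent is $r_*=2-1/m$ when $\kappa$ is below a critical gain $\kappa_*>m^2$. When $\kappa>\kappa_*$, every exponent gives $T_f=T_s$ for small $T_{c_2}$. The case $\kappa=\kappa_*$, $r<r_*$ is not decided.

4. For chains of any order with sliding dynamics satisfying Assumption 1, an explicit static feedback achieves $T_f=T_s$ under bounded matched perturbations.

The proofs use the settling-time integral of Haimo [11] and phase-plane comparison of the kind familiar from second-order sliding modes [12]. They also use the fact that the settling time decreases at unit rate along trajectories [13]. The new step is to compare the duration of the reaching phase with the part of the sliding phase that the same trajectory skips.

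Section 2 fixes the terminology. Section 3 proves the upper and lower bounds, and Section 4 gives the controller designs. Section 5 concludes, and the Appendix contains the integral estimates.

## 2. Preliminaries and Definitions

All closed loops below have the form
$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=-K(x)\operatorname{sign}\sigma(x)+\Delta(t), \tag{7}$$
where $K\ge\delta$ and $\sigma$ are continuous and $\sigma(0)=0$.

**Definition 1** (Solutions [14]). A solution of (7) is a locally absolutely continuous function satisfying the inclusion obtained by replacing $\operatorname{sign}0$ with $[-1,1]$ and $\Delta(t)$ with $[-\delta,\delta]$. Solutions are continued forward as far as possible.

This includes the Filippov solutions for every measurable perturbation. We use three standard facts [14, §7]: local solutions exist for each such perturbation, bounded solutions can be continued, and uniform limits of solutions are solutions.

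**Definition 2** (Fixed-time stability and strong predefined time [2, 3]). The settling time of a solution is $T=\inf\{t\ge0:x(s)=0\text{ for all }s\ge t\}$. Let $T_f$ be its supremum over all solutions. The origin is *fixed-time stable* if it is Lyapunov stable and $T_f<\infty$. A design parameter $T_c$ is then the *strong predefined time* if $T_f=T_c$.

**Lemma 1.** *If all solutions of (7) exist on $[0,\infty)$ and $T_f<\infty$, then the origin is fixed-time stable.*

*Proof.* Suppose that Lyapunov stability fails. Then there are solutions with initial states tending to zero that first reach a fixed sphere at times at most $T_f$. They are uniformly Lipschitz until those times. By the Arzelà–Ascoli theorem, some solution travels from the origin to the sphere. Preceding it by a rest of length $T_f$ at the origin gives a solution with $T>T_f$, a contradiction. ∎

**Lemma 2** ([1, Proposition 1]). *If $\alpha,\beta,p,q,k>0$ and $kp<1<kq$, then*
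$$\int_0^\infty\frac{ds}{(\alpha s^p+\beta s^q)^k}=\frac{\Gamma(m_p)\Gamma(m_q)}{\alpha^k\Gamma(k)(q-p)}\Big(\frac\alpha\beta\Big)^{m_p},\qquad m_p=\frac{1-kp}{q-p},\quad m_q=\frac{kq-1}{q-p}.$$

Thus $T_s$, $\gamma_1$ and $\gamma_2$ are known in closed form.

**Remark 1.** For (5), $T_s=\sqrt2\,T_{c_1}$. The bound $T_{c_1}+T_{c_2}$ printed in the arXiv version of [1] omits this factor and fails when $T_{c_2}<(\sqrt2-1)T_{c_1}$. The restatement in [7, Corollary 5] inserts a factor $2$ in $\sigma$. That version corresponds to $\kappa=1$ and $T_s=T_{c_1}$, so the class (2)–(4) covers both.

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $T_{c_2}$, on the solution, or on the position $X$ introduced next. We write $A\asymp B$ for $cB\le A\le CB$, and $[s]_+=\max\{s,0\}$.

## 3. On the least upper bound for the settling time of a class of second-order controllers

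### 3.1. Sharp bounds that do not depend on the reaching time

By (4), $g$ is odd and continuously differentiable, $g'>0$ away from zero, and $g(x)/x$ is nondecreasing for $x>0$. Considering $x\ge0$, $-X\le x<0$ and $x<-X$ separately gives
$$g(X)-g(x)\ge\frac{g(X)}{2X}(X-x)\qquad(X>0,\ x\le X). \tag{8}$$
The time needed to slide from infinity to $X\ge0$ is
$$\tau(X)=\int_X^\infty\frac{dx}{f(x)}\asymp(1+X)^{1-m}. \tag{9}$$
For $0\le\epsilon<1$, put $h_\epsilon(x)=(1+\epsilon)\kappa\,(g(X)-g(x))$ and
$$E_\epsilon(X)=\int_{-X/\epsilon}^X\frac{dx}{\sqrt{h_\epsilon(x)}}+\int_0^X\Big[\frac1{\sqrt{h_\epsilon(x)}}-\frac1{f(x)}\Big]_+dx-\tau(X), \tag{10}$$
where the first integral starts at $-\infty$ if $\epsilon=0$.

The function $E_0$ is bounded. Indeed, the integral over $(-\infty,0]$ is at most $T_s$. By (8), each integral over $[0,X]$ is at most $2\sqrt2\,X/f(X)\le2\sqrt2\,T_s$. Also $\sup E_0\ge0$, because $E_0\ge-\tau$.

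The closed loop is symmetric under $x\mapsto-x$, so it suffices to describe solutions with $\sigma(x(0))\ge0$.

**Lemma 3.** *Every solution of (1)–(4) exists on $[0,\infty)$. A solution starting on $\sigma=0$ has $T=T_s-\tau(|x_1(0)|)$.*

*A solution starting in $\sigma>0$ either has $T<T_s$ or behaves as follows. There is a first time $t_0\ge0$ with $x_2(t_0)\le0$, and a first time $t_r\in(t_0,\infty)$ with $\sigma=0$. The position $X=x_1(t_0)$ is positive, and*
$$x_1\le X,\qquad x_2^2\ge\kappa\,(g(X)-g(x_1))\qquad\text{on }[0,t_r], \tag{11}$$
$$T=T_s+t_0+\ell-\tau(X),\qquad \ell=\int_{t_0}^{t_r}\Big(1-\frac{|x_2|}{f(x_1)}\Big)dt. \tag{12}$$
*In particular, $T\le T_s+E_0(X)$.*

*Proof.* The functions $\sigma$, $x_2+f(x_1)$ and $S=\lfloor x_2\rceil^2+g(x_1)$ have the same sign. Where they are positive,
$$\dot x_2\le-\varphi(\sigma)-\frac\kappa2g'(x_1), \tag{13}$$
so $\dot S\le(1-\kappa)g'(x_1)|x_2|\le0$. By symmetry, $|S|$ is nonincreasing. Hence $\sigma=0$ is forward invariant, and integrating $\dot x_1=-f(x_1)$ gives the stated settling time there.

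Now let $[0,t_r)$ be the maximal interval on which $\sigma>0$. On it, $x_2$ strictly decreases. By (13), the function
$$H=x_2^2+\kappa g(x_1)$$
is nonincreasing while $x_2>0$ and nondecreasing while $x_2\le0$. In the first stage, $x_1$ increases and $\kappa g(x_1)\le H(0)$. In the second, $x_1$ is positive and decreases, and $|x_2|<f(x_1)$. The solution is therefore bounded and exists for all time.

Suppose that $x_2>0$ throughout $[0,t_r)$. Then $x_1<0$ there. Otherwise $x_1$ would eventually stay in a compact subset of $(0,\infty)$, with $\sigma$ and $g'(x_1)$ bounded away from zero, and (13) would make $x_2$ negative before $\sigma$ vanished. Thus $\dot x_1\ge|f(x_1)|$ both before and after $t_r$, until $x_1=0$. At that time the state is on $\sigma=0$, hence at the origin, and $T<T_s$.

In the remaining case $t_0<t_r$, and $\sigma>0$ forces $X>0$. The time $t_r$ is finite, since otherwise $x_1$ would become negative. The function $H$ attains its minimum at $t_0$, and $H(t_0)\ge\kappa g(X)$. This proves (11). Integrating $\frac d{dt}\tau(x_1)=|x_2|/f(x_1)$ over $(t_0,T)$ proves (12). Finally, using $x_1$ as the integration variable, (11) bounds $t_0$ and $\ell$ by the two integrals in $E_0(X)$. ∎

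The next lemma constructs the trajectories used in the lower bounds.

**Lemma 4.** *Let $X>0$ and $0<\epsilon<1$. If a constant $\Delta\in[-\delta,\delta]$ satisfies*
$$\varphi\big(5\sqrt\kappa\,f(X/\epsilon)\big)+\zeta-\Delta\le\frac{\epsilon\,g(X)}{4X}, \tag{14}$$
*then $T_f\ge T_s+E_\epsilon(X)$.*

*Proof.* Put $M=X/\epsilon$ and $Q=\{|x_1|\le M,\ |x_2|\le2\sqrt\kappa f(M)\}$. On $Q$ we have $|\sigma|\le5\sqrt\kappa f(M)$.

Follow a solution with perturbation $\Delta$ through $(X,0)$, both backward and forward in time. While it lies in $Q\cap\{\sigma>0\}$, each branch satisfies
$$\frac{dH}{dx_1}=-2\big(\varphi(\sigma)+\zeta-\Delta\big).$$
Integration from $X$, together with (8) and (14), gives
$$h_0(x_1)\le x_2^2\le h_\epsilon(x_1). \tag{15}$$

On the backward branch, $x_2$ is positive and grows as time decreases. By (15), $S\ge g(X)>0$ and $x_2^2<4\kappa g(M)$. This branch therefore stays in $Q\cap\{\sigma>0\}$ until it reaches $x_1=-M$, which takes finite time. Take that point as the initial state.

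The forward branch satisfies $0\le x_1\le X$ and $|x_2|\le f(x_1)$, so it stays in $Q$. The upper bound in (15) persists during sliding, because $|x_2|$ then decreases while $h_\epsilon(x_1)$ increases. Consequently,
$$T\ge\int_{-M}^X\frac{dx}{\sqrt{h_\epsilon(x)}}+\int_0^X\max\Big\{\frac1{\sqrt{h_\epsilon(x)}},\frac1{f(x)}\Big\}dx=T_s+E_\epsilon(X).\qquad∎$$

**Theorem 1.** *The origin of (1)–(4) is fixed-time stable, and for every $T_{c_2}>0$,*
$$T_s\le T_f\le T_s+\sup_{X>0}E_0(X). \tag{16}$$
*If $\zeta=\delta$, then $T_f$ tends to the right-hand side as $T_{c_2}\to\infty$.*

*Proof.* Lemma 3 gives both inequalities, the first by taking initial states on $\sigma=0$ with $|x_1(0)|\to\infty$. Lemma 1 gives stability.

If $\zeta=\delta$, choose $\Delta=\delta$. For fixed $X$ and $\epsilon$, condition (14) holds for all large $T_{c_2}$. Hence $\liminf T_f\ge T_s+E_\epsilon(X)$. By monotone convergence, $E_\epsilon(X)\uparrow E_0(X)$ as $\epsilon\downarrow0$. Taking the supremum over $X$ completes the proof. ∎

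### 3.2. The critical exponent of the reaching law

By (12), a trajectory exceeds $T_s$ only if its delay $t_0+\ell$ exceeds the time $\tau(X)$ that it skips. For large $X$, and without the reaching law, the balance is described by
$$D(\kappa)=\int_{-\infty}^1\frac{ds}{\sqrt{\kappa(1-\lfloor s\rceil^{2m})}}+\int_0^1\Big[\frac1{\sqrt{\kappa(1-s^{2m})}}-\frac1{s^m}\Big]_+ds-\frac1{m-1}. \tag{17}$$
Proposition 1 in the Appendix shows that $D$ is strictly decreasing and has a unique zero $\kappa_*>m^2$.

**Theorem 2.** *Consider (1)–(4), with all parameters except $T_{c_2}$ fixed, and let $r_*=2-1/m$.*

*(i) If $r\ge r_*$ or $\kappa>\kappa_*$, then $T_f=T_s$ for all sufficiently small $T_{c_2}>0$.*

*(ii) If $r<r_*$ and $\kappa<\kappa_*$, then $T_f>T_s$ for every $T_{c_2}>0$. More precisely,*
$$T_f-T_s\asymp\min\{1,T_{c_2}^{\,\omega}\},\qquad \omega=\frac{r_*-1}{r_*-r}. \tag{18}$$

*Proof.* Let $\nu=\min\{r,r_*\}\in(1,2)$.

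*Step 1: the delay.* We show that the solutions described by (11)–(12) satisfy
$$t_0+\ell\le\tfrac12\tau(X)+CT_{c_2}(1+X)^{m(1-\nu)}. \tag{19}$$
Put $v=f(X)$ and $\bar v=\max\{1,v\}\asymp(1+X)^m$. By (9), there is a constant $A$ such that $M=A(1+X)$ satisfies $\tau(M)\le\tau(X)/2$ for all $X$. Then $f(M)\le C\bar v$. We also use
$$\varphi(s)\ge c\,s^\theta/T_{c_2}\qquad(s\ge0,\ kp\le\theta\le r). \tag{20}$$

On $[0,t_0)$, (11) gives $w:=\sqrt{x_2^2+g(x_1)}\ge v$. Since $x_1$ increases, this interval splits into at most three consecutive parts.

(a) While $x_1\le-M$, we have $\dot x_1\ge|f(x_1)|$. This part lasts at most $\tau(M)\le\tau(X)/2$.

(b) While $-M\le x_1\le0$, put $\rho=x_2/w$. Then
$$1\le\rho\le1+\frac{f(M)}w,\qquad \sigma\ge x_2-|f(x_1)|=\frac{w^2}{x_2+|f(x_1)|}\ge\frac w{2\rho}.$$
By (13), $\dot w\le-\rho\,\varphi(w/(2\rho))$. When $w\ge\bar v$, we have $\rho\le C$, so (20) gives $\dot w\le-cw^\nu/T_{c_2}$. The case $w<\bar v$ is possible only if $\bar v=1$. There, (20) and $\rho^{1-kp}\ge1$ give $\dot w\le-cw^{kp}/T_{c_2}$. Integrating, this part lasts at most $CT_{c_2}\bar v^{1-\nu}$.

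(c) While $x_1\ge0$, we have $\sigma\ge x_2+v$. By (13), this part lasts at most $\int_v^\infty ds/\varphi(s)\le CT_{c_2}\bar v^{1-\nu}$.

It remains to estimate $\ell$. On $[t_0,t_r)$, put $y=1-|x_2|/f(x_1)\in(0,1]$. From
$$f(x_1)^2\ge x_2^2\ge v^2-f(x_1)^2$$
we obtain $v/2\le f(x_1)\le v$. Hence $\sigma\ge f(x_1)-|x_2|\ge yv/2$. Since $f(x_1)$ decreases, (13) yields $\dot y\le-\varphi(yv/2)/v$. Therefore
$$\ell\le\int_0^1\frac{yv\,dy}{\varphi(yv/2)}\le CT_{c_2}\bar v^{1-\nu},$$
where (20) is applied with $\theta=1$ if $v\le1$ and with $\theta=\nu<2$ otherwise. This proves (19).

*Step 2: upper bounds.* By (9), (12) and (19), a solution with $T>T_s$ must satisfy
$$(1+X)^{m(r_*-\nu)}\ge c/T_{c_2}. \tag{21}$$
If $r\ge r_*$, the left-hand side equals one. No such solution exists for small $T_{c_2}$.

Let $r<r_*$. Then (21) forces $X\to\infty$ as $T_{c_2}\to0$. By Proposition 1, $f(X)E_0(X)/X\to D(\kappa)$. If $\kappa>\kappa_*$, then $E_0(X)<0$ for large $X$, which contradicts $0<T-T_s\le E_0(X)$. This proves (i).

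For any $\kappa$, the same limit and the boundedness of $E_0$ give $E_0(X)\le C(1+X)^{1-m}$. Since $m-1=m(r_*-1)$, combining this with (21) proves the upper bound in (18).

*Step 3: the lower bound.* Let $r<r_*$ and $\kappa<\kappa_*$, so that $D(\kappa)>0$. By Proposition 1, there are $\epsilon\in(0,1)$ and $X_0\ge1$ such that $E_\epsilon(X)\ge cX^{1-m}$ for $X\ge X_0$.

Take $\Delta=0$. For $X\ge1$, the left-hand side of (14) is at most $CX^{mr}/T_{c_2}+\zeta$, and its right-hand side is at least $cX^{mr_*}$. Thus (14) holds at
$$X=A'\max\big\{1,\;T_{c_2}^{-1/(m(r_*-r))}\big\}$$
for a sufficiently large constant $A'\ge X_0$. Lemma 4 gives $T_f-T_s\ge cX^{1-m}\ge c\min\{1,T_{c_2}^\omega\}$. ∎

### 3.3. Comparison with the additive estimate

**Theorem 3.** *For the controller (2)–(5) of [1], the following statements hold.*

*(i) There is an absolute constant $C_0<2$ such that $\sqrt2\,T_{c_1}\le T_f\le C_0T_{c_1}$ for all admissible parameters. If $\zeta=\delta$, then $T_f\to C_0T_{c_1}$ as $T_{c_2}\to\infty$.*

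*(ii) The equality $T_f=\sqrt2\,T_{c_1}$ holds for some $T_{c_2}>0$ if and only if $kq\ge4/3$.*

*(iii) If $kq<4/3$ and the other parameters are fixed, then $T_f-\sqrt2\,T_{c_1}\asymp\min\{1,T_{c_2}^{1/(4-3kq)}\}$.*

*Proof.* Put $C_0=\sqrt2\,(1+\sup E_0/T_s)$. Proposition 2(b) in the Appendix shows that this is an absolute constant smaller than $2$, so (i) follows from Theorem 1. Here $m=3/2$, so $r_*=4/3$ and $\kappa=2<9/4<\kappa_*$. Theorem 2 gives (ii) and (iii). ∎

Since $1/(4-3kq)>1$ for $1<kq<4/3$, the true excess $T_f-T_s$ is always $o(T_{c_2})$, both as $T_{c_2}\to0$ and as $T_{c_2}\to\infty$. The reaching term in (6) therefore has the wrong order in both limits.

**Remark 2.** Parts (ii) and (iii) also hold for the version with $\kappa=1$ in Remark 1, with $T_{c_1}$ in place of $\sqrt2\,T_{c_1}$. Approximate evaluation of (10) and (17) gives $C_0\approx1.72$ and, for $m=3/2$, $\kappa_*\approx4.74$. These two decimals are not used in any proof.

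## 4. Application to strong predefined-time stabilization of second and higher order systems

### 4.1. Second-order controllers

For the controller of [1], the smallness condition in Theorem 2 can be made explicit.

**Theorem 4.** *Consider (1)–(5) with $kq\ge4/3$, and let $T_c>0$. Put*
$$\lambda=\frac{kq-4/3}{kq-kp},\qquad \mu=\Big[\Big(\frac{\alpha_2}\lambda\Big)^{\lambda}\Big(\frac{\beta_2}{1-\lambda}\Big)^{1-\lambda}\Big]^k,$$
*with $\mu=\beta_2^k$ if $\lambda=0$. If*
$$T_{c_1}=\frac{T_c}{\sqrt2},\qquad T_{c_2}\le\frac23\,\gamma_2\,\mu\Big(\frac{T_{c_1}^2}{\gamma_1^2\beta_1}\Big)^{1/3}, \tag{22}$$
*then $T_c$ is the strong predefined time of the closed loop.*

*Proof.* Write $g(x)=ax+bx^3$, where $2b=\gamma_1^2\beta_1/T_{c_1}^2$. The weighted arithmetic–geometric mean inequality gives $(\alpha_2s^p+\beta_2s^q)^k\ge\mu s^{4/3}$. By (22), $\varphi(s)\ge\frac32(2b)^{1/3}s^{4/3}$. Hence, for $x>0$,
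$$\varphi\big(\sqrt2f(x)\big)+a\ge3bx^2+a=2f(x)f'(x).$$

Consider a solution described by (11)–(12). On $[0,t_0)$, (11) with $\kappa=2$ gives $\sigma\ge x_2+\sqrt2f(X)$, and (13) gives $\dot x_2\le-\varphi(\sigma)-a$. Substituting $s=\sqrt2f(x)$, we obtain
$$t_0\le\int_{\sqrt2f(X)}^\infty\frac{ds}{\varphi(s)+a}\le\frac{\tau(X)}{\sqrt2}.$$
Proposition 2(a) gives $\ell\le(\sqrt{3/2}-1)\tau(X)$. Since $1/\sqrt2+\sqrt{3/2}-1<1$, (12) yields $T<T_s$. All other solutions also have $T<T_s$ by Lemma 3. Theorem 1 now gives $T_f=T_s=T_c$. ∎

**Example 1.** Take the parameters of [1, Example 3]: $p=0.5$, $q=3$, $k=1.5$, $\alpha_1=\alpha_2=4$, $\beta_1=\beta_2=1/4$ and $T_{c_1}=T_{c_2}=0.5$. Then $\gamma_1\approx3.708$, $\gamma_2\approx0.6284$ and $\mu\approx8.011$, so the bound on $T_{c_2}$ in (22) is approximately $1.40$. Therefore
$$T_f=1/\sqrt2\approx0.7071,$$
compared with the estimate $1$ in [1]. The reaching gain $\gamma_2/T_{c_2}$ can be divided by $2.7$ without changing $T_f$.

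### 4.2. Controllers of arbitrary order

Consider the chain
$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=u+\Delta(t),\qquad|\Delta(t)|\le\delta, \tag{23}$$
with $n\ge2$. Let $z=(x_1,\dots,x_{n-1})$ and $\sigma=x_n+F(z)$. The sliding dynamics are
$$\dot z=V(z):=(x_2,\dots,x_{n-1},-F(z)). \tag{24}$$
For a fixed $d>0$, define
$$m_i=1+(i-1)d,\qquad r_*=\frac{m_{n+1}}{m_n}\in(1,2),\qquad P(z)=\max\Big\{1,\max_{i<n}|x_i|^{m_n/m_i}\Big\}.$$

**Assumption 1.** The function $F$ is continuous, and locally Lipschitz away from zero. System (24) is fixed-time stable, with least upper bound $T_s$ for its settling time. For some $\eta\ge1$:

- $|F(z)|\le\eta P(z)$ for all $z$;
- $|\nabla F(z)\cdot V(z)|\le\eta P(z)^{r_*}$ at every $z\ne0$ where $F$ is differentiable;
- $|F(z)|\le\eta\max_{i<n}|x_i|^{1/(n+1-i)}$ near zero.

For $n=2$, every $F=f$ from (3)–(4) satisfies this assumption with $d=m-1$, and $r_*$ is again $2-1/m$. Remark 3 gives examples of every order.

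**Theorem 5.** *Under Assumption 1, let $\zeta\ge\delta$ and $L>\max\{8\eta m_n,\eta^2\}$. Then the feedback*
$$u=-\big[L\max\{P(z),|x_n|\}^{r_*}+\zeta\big]\operatorname{sign}\sigma \tag{25}$$
*makes the origin of (23) fixed-time stable with $T_f=T_s$.*

*Proof.* Assumption 1 is preserved on replacing $F(z)$ with $-F(-z)$, so the arguments for $\sigma>0$ also apply to $\sigma<0$. Write $N=\max\{P,|x_n|\}$. Where $\sigma>0$,
$$\dot x_n\le-LN^{r_*}\le-L. \tag{26}$$

*Step 1: invariance of $\sigma=0$.* Suppose that $\sigma=0$ at time zero and $\sigma>0$ immediately afterwards.

If $z(0)\ne0$, let $\Lambda$ be a Lipschitz constant of $F$ near $z(0)$. The generalized gradient of $F$ is the convex hull of limits of gradients [15, Theorem 2.5.1], so the second bound in Assumption 1 holds for all its elements. Since $\dot z-V(z)$ has norm $|\sigma|$, for almost all small $t>0$ we have
$$\dot\sigma\le-(L-\eta)P^{r_*}+\Lambda\sigma<0,$$
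a contradiction.

If $z(0)=0$, then $x(0)=0$. By (26), $x_n$ decreases and $x_n\le-Lt$. Repeated integration gives
$$|x_i|\le t^{n-i}|x_n|\le L^{-(n-i)}|x_n|^{n+1-i}\qquad(i<n).$$
For small $t>0$, it follows that $|F(z)|\le\eta L^{-1/2}|x_n|<|x_n|$. Thus $\sigma<0$, again a contradiction.

Solutions starting on $\sigma=0$ therefore follow (24), and $T_f\ge T_s$.

*Step 2: the time skipped.* Differentiating an active term in the maximum defining $P$ gives, almost everywhere along any solution,
$$|\dot P|\le m_nP^{r_*-1}N. \tag{27}$$
Along (24), $N\le\eta P$. Since $m_n(r_*-1)=d$, we obtain $|\frac d{dt}P^{1-r_*}|\le\eta d$. Hence the solution of (24) through $z\ne0$ extends backward for any time less than $P(z)^{1-r_*}/(\eta d)$. The extended solution must also settle within $T_s$. The settling time $T_0(z)$ of (24) therefore satisfies
$$T_0(z)\le T_s-\frac{P(z)^{1-r_*}}{\eta d}. \tag{28}$$
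Applying this at a nonzero point with $P=1$ shows that (28) also holds at $z=0$.

*Step 3: the time spent reaching.* Let $[0,t_r)$ be the maximal interval on which $\sigma>0$. By (26) and (27), $|\dot P|\le(m_n/L)|\dot x_n|$. Since $x_n$ is monotone,
$$|P(t)-P(t')|\le\frac{m_n}L|x_n(t)-x_n(t')|. \tag{29}$$
Consequently,
$$-x_n<F(z)\le\eta P(0)+\tfrac18\big(|x_n|+|x_n(0)|\big),$$
where $P(0)$ denotes the initial value. Thus $x_n$ is bounded, and so is $P$ by (29). There is no finite escape, and (26) forces $\sigma$ to vanish at a finite time $t_r$.

Put $P_*=P(z(t_r))$, so that $|x_n(t_r)|\le\eta P_*$. By (29), $P_*\le N(t)+\frac18(N(t)+P_*)$, and hence $N(t)\ge P_*/2$ on $[0,t_r]$. Integrating (26) with respect to $x_n$ gives
$$t_r\le\frac1L\int_{-\infty}^\infty\frac{ds}{\max\{P_*/2,|s|\}^{r_*}}=\frac{2r_*}{L(r_*-1)}\Big(\frac{P_*}2\Big)^{1-r_*}\le\frac{8m_n}{Ld}P_*^{1-r_*}.$$
Together with (28) and $L>8\eta m_n$, this yields $T=t_r+T_0(z(t_r))\le T_s$. Lemma 1 completes the proof. ∎

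**Remark 3.** Examples of every order come from the implicit Lyapunov construction of Polyakov, Efimov and Perruquetti [16]. Restrict a stabilizing linear feedback for the $z$-chain to a level ellipsoid of a strict quadratic Lyapunov function. Extend it outward homogeneously, with weights $m_i$ and degree $m_n$. Extend it inward in the same way, with $d$ replaced by $d_0\in[-1/n,0)$.

For small $d$ and $|d_0|$, both dilations are transversal to the ellipsoid. The associated homogeneous gauge $W$ satisfies $\dot W\le-cW^{1+d}$ outside and $\dot W\le-cW^{1+d_0}$ inside, which gives fixed-time stability. The three bounds in Assumption 1 follow from homogeneity. Theorem 5 transfers $T_s$ to the perturbed chain without loss, but it does not compute $T_s$ for $n>2$.

**Remark 4.** Sliding solutions do not depend on $\Delta$. In Theorems 2(i), 4 and 5, the supremum over initial states therefore equals $T_s$ for each admissible perturbation separately.

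## 5. Conclusion

The sliding time is a lower bound for the worst-case settling time of the controllers (2)–(4). For the controller of [1], a finite reaching gain can attain this bound exactly when $kq\ge4/3$, and (22) gives a tuning that does so. Below that exponent, some trajectories always take longer, by an amount whose order in $T_{c_2}$ we determined. For the wider class, the corresponding classification is complete except when $\kappa=\kappa_*$ and $r<r_*$. Under Assumption 1, an autonomous feedback attains the sliding time for perturbed integrator chains of every order.

## Appendix A. Auxiliary Results

**Proposition 1.** *Assume (4). For $0\le\epsilon<1$, the limit $D_\epsilon=\lim_{X\to\infty}f(X)E_\epsilon(X)/X$ exists. Moreover, $D_\epsilon\uparrow D_0=D(\kappa)$ as $\epsilon\downarrow0$. The function $D$ is strictly decreasing and has a unique zero $\kappa_*>m^2$.*

*Proof.* Substitute $x=Xs$ in (9) and (10). The ratio $f(Xs)/f(X)$ tends to $\lfloor s\rceil^m$. For $s\le1$, (8) gives $1-g(Xs)/g(X)\ge(1-s)/2$. For $X\ge1$, we also have $|f(Xs)|/f(X)\ge c|s|^m$. The rescaled integrands are thus dominated by $C(1-s)^{-1/2}$ on $[-1,1)$ and by $C|s|^{-m}$ on $|s|>1$.

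Dominated convergence shows that $D_\epsilon$ is (17) with $\kappa$ replaced by $(1+\epsilon)\kappa$ and $-\infty$ replaced by $-1/\epsilon$. Monotone convergence gives $D_\epsilon\uparrow D(\kappa)$.

By (17), $D$ is continuous, strictly decreasing, and tends to $-1/(m-1)$ at infinity. Finally,
$$\int_{-\infty}^1\frac{ds}{\sqrt{1-\lfloor s\rceil^{2m}}}>1+\int_0^\infty\frac{ds}{(1+s)^m}=\frac m{m-1},$$
so $D(m^2)>0$. ∎

**Proposition 2.** *Let $\kappa=2$ and $g(x)=ax+bx^3$ with $a,b>0$.*

*(a) For every $X>0$,*
$$\int_0^X\Big[\frac1{\sqrt{h_0(x)}}-\frac1{f(x)}\Big]_+dx\le(\sqrt6-2)\frac X{f(X)}\le\big(\sqrt{3/2}-1\big)\tau(X).$$

*(b) The number $\sqrt2\,(1+\sup E_0/T_s)$ is independent of $a$ and $b$, and is smaller than $2$.*

*Proof.* (a) The integrand is positive only where $g(x)>\frac23g(X)$. There $x>2X/3$, so $g'(x)\ge g(X)/X$. With $w=g(x)/g(X)$, the integral is at most
$$\frac X{f(X)}\int_{2/3}^1\Big(\frac1{\sqrt{2(1-w)}}-\frac1{\sqrt w}\Big)dw=(\sqrt6-2)\frac X{f(X)}.$$
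For $x\ge X$ we have $f(x)\le f(X)(x/X)^{3/2}$. Hence $\tau(X)\ge2X/f(X)$, which gives the second inequality.

(b) Rescaling $x$ and $X$ by $\sqrt{a/b}$ extracts the same factor $(ab)^{-1/4}$ from $T_s$ and $E_0$. We may therefore take $a=b=1$, so that $T_s=\Gamma(1/4)^2/(2\sqrt\pi)=3.7081\ldots$.

By (a) and $X/f(X)\le1/\sqrt2$,
$$\sqrt2\,(T_s+E_0(X))\le I_1+I_2+0.45,\qquad I_1=\int_{-\infty}^X\frac{dx}{\sqrt{g(X)-g(x)}},\quad I_2=\sqrt2\int_0^X\frac{dx}{f(x)}.$$
Since $7.41<2T_s$, it suffices to prove $I_1+I_2\le6.96$.

Put $R=\sqrt{1+3X^2}$ and substitute $x=X-Rs$. As $3X/R\le\sqrt3$,
$$I_1\le R^{-1/2}\int_0^\infty\frac{ds}{\sqrt{s(1-\sqrt3s+s^2)}}\le\frac{5.54}{(1+3X^2)^{1/4}}.$$
Indeed, the last integral equals
$$3^{1/4}\int_{-\infty}^1\frac{dx}{\sqrt{1-x^3}}=3^{-3/4}\big[B(\tfrac13,\tfrac12)+B(\tfrac13,\tfrac16)\big]=5.536\ldots,$$
where $B$ is the Beta function. With $v=\sqrt X$, we also have $I_2\le2\sqrt2\,v\le2.83v$. There are three cases.

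- If $v\le1/2$, then $I_1+I_2\le5.54+1.415<6.96$.

- If $1/2\le v\le1$, Hölder's inequality gives $1+v\le(1+3^{-1/3})^{3/4}(1+3v^4)^{1/4}$. Thus $I_1+I_2\le8.23/(1+v)+2.83v$. This convex function is below $6.96$ at both endpoints.

- If $v\ge1$, put $y=(1+X^2)^{-1/4}\le0.85$. Since $1+3X^2\ge2(1+X^2)$, we have $I_1\le4.66y$. Also $\tau(X)\ge\int_X^\infty x(1+x^2)^{-5/4}dx=2y$, so $I_2\le5.25-2.82y$. The sum is at most $5.25+1.84y<6.96$. ∎
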